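# Removing the Regret Gap of Dropout-Copy for Nonsmooth Concave Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout-Copy optimizes $d$ of $D$ variables in each round and copies the others from the best point found so far. Its regret bound contains a gap of $2L(D-d)$ per round, where $L$ bounds the partial derivatives. We study how far this gap can be reduced for concave, possibly nonsmooth objectives that are evaluated without noise. Exact maximization over each block can leave a gap of order $L(D-d)$ forever, even from a uniformly random start (for $D-d\ge3$). We give a different acquisition rule that removes the gap from a uniformly random start, already for $d=1$. It finds an $\varepsilon$-optimal point in $\tilde O(LD^6/(d\varepsilon))$ rounds. For small $\varepsilon$, every acquisition rule needs $\Omega(LD(D-d)/(d\varepsilon))$ rounds, so the optimal simple regret in fixed dimension is $1/T$ up to logarithms. If the objective is known, the blocks can be chosen and the start is a slightly perturbed worst-case point, the number of rounds needed is $LD(D-d)/(d\varepsilon)$ up to one logarithm.

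## 1 Introduction

A recipe or a production process is often tuned by taking the best setting on record, changing a few variables, and keeping the change if the result is better. Li *et al.* [2017] built a method for high-dimensional Bayesian optimization on this practice. Their Dropout-Copy draws $d$ of the $D$ variables at random, sets them with an acquisition function, and fills in the rest from the best point so far. Their Dropout-Random and Dropout-Mix use uniformly random fill-ins always or occasionally. For a Gaussian process objective with partial derivatives bounded by $L$, they state the cumulative regret bound
$$R_T\le\sqrt{C_1\beta_T^d\gamma_TT}+2TL(D-d)+2. \tag{1}$$
The middle term is the "regret gap". They compare Dropout-Copy with block coordinate descent, point to local optima as its weakness, and find that it does best on a unimodal test function.

Later analyses keep the gap or give up copying. Song *et al.* [2022] extend (1) to general variable selection, again with a linear term. Tran-The *et al.* [2020] obtain sublinear regret by optimizing over a growing collection of random fill-ins.

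Whether copying itself forces a gap is unclear even for concave objectives, which have no suboptimal local maxima. Coordinate ascent converges for smooth concave functions [Nesterov, 2012] and when the nonsmooth part is separable [Tseng, 2001]. In general it can stall on a ridge [Warga, 1963]. The known remedies do not fit the copy rule. Block subgradient methods [Dang and Lan, 2015] and smoothing methods [Chorobura and Necoara, 2024] can move to worse points, which the copy rule would reject. Monotone methods for nonsmooth problems use a dense set of directions [Audet and Dennis, 2006; Riis *et al.*, 2018]. To our knowledge, no monotone method confined to coordinate directions was known to converge on all Lipschitz concave functions.

This paper gives such a method, starting from a random point. It avoids the best point on a coordinate line and usually moves to the far end of the interval of improving points. The move resembles over-relaxation [Young, 1954], especially its use in slice sampling [Neal, 2003]. Choosing coordinates according to the positive part of a directional derivative comes from non-reversible samplers [Michel *et al.*, 2014; Wu and Robert, 2020]. The direction of travel is learned by the centre-of-gravity method [Levin, 1965; Newman, 1965]. The new step is a density inequality which shows that these moves cannot keep probability mass away from the maximum.

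For concave Lipschitz objectives with exact evaluations, our main contributions are:

- An acquisition rule under which Dropout-Copy, started uniformly at random, has simple regret $\tilde O(LD^6/(dT))$. Tuned for cumulative regret, it gives $\tilde O(LD^{7/2}\sqrt{T/d})$, with no gap (Theorem 7, Corollary 8).
- A lower bound of order $L(D-d)\min\{1,D/(dT)\}$ on the simple regret of every acquisition rule. It also covers Dropout-Mix and Dropout-Random when $D-d\ge2$ (Theorem 10).
- The worst-case length of improving paths from a perturbed start, tight in $L,D,d$ and $\varepsilon$ up to one logarithm (Theorems 9 and 10).
- Examples in which a gap of order $L(D-d)$ remains if the start is fixed or the blocks are maximized exactly (Proposition 11).

## 2 Formulation

**Preliminaries** We maximize $f$ on $\mathcal X=[0,1]^D$. Let $x^*$ be a maximizer and $r(x)=f(x^*)-f(x)$. Fix $1\le d<D$. Unless stated otherwise, the first point $x_0$ is uniform on $\mathcal X$. It is the first *incumbent* $x_0^+$.

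In round $t\ge1$, Dropout-Copy draws a uniformly random block of $d$ coordinates. An *acquisition rule* uses the block, the history and its own randomness to choose a query $x_t$ that agrees with $x_{t-1}^+$ outside the block. The value $f(x_t)$ is observed exactly. The query becomes the incumbent if and only if $f(x_t)>f(x_{t-1}^+)$. In particular, an improvement cannot be declined. The simple regret is $r(x_T^+)$ and the cumulative regret is $R_T=\sum_{t=1}^Tr(x_t)$.

An *improving $d$-path* is a sequence in $\mathcal X$ along which $f$ strictly increases and consecutive points differ in at most $d$ coordinates. We write $a_+=\max\{a,0\}$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ also hides logarithms. In the algorithm and in the proofs we rescale $f$ so that $L=1$.

**Crossing Algorithm** Every query of our rule changes one prescribed coordinate of the incumbent. If the block does not contain that coordinate, the rule queries the incumbent again and waits. After stopping, it always queries the incumbent.

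Fix an accuracy $0<\varepsilon<D$. Put $\tau=\varepsilon/(100D)$ and fix a resolution $0<h\le\tau/D$.

Let $x$ be the incumbent and $z\in\mathcal X$ a *target*. Write $\varphi(t)$ for the value of $f$ when $x_i$ is replaced by $t$. If $x_i<z_i$, a **crossing** in coordinate $i$ is the following move:

- Draw $\zeta$ uniformly from $(x_i,z_i)$.
- Among the numbers $\zeta,\zeta-h,\zeta-2h,\dots$ that exceed $x_i$, replace $x_i$ by the first one at which $\varphi>f(x)$.

The case $x_i>z_i$ is the mirror image. Lemma 3 shows how to find the destination without querying any other improving point.

Targets come from the grid $Z=\{0,1/q,\dots,1\}^D$, where $q=\lceil12D/\varepsilon\rceil$. For a convex body $P\subseteq\mathcal X$, let $z(P)$ be a grid point nearest to its centroid. In Algorithm 1, $x$ always denotes the current incumbent, so it may change during line 2.

---

**Algorithm 1** Crossing rule for Dropout-Copy

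---

**Input:** $\varepsilon,h,x_0$. Set $\Delta=D$, $P=\mathcal X$, $z=z(P)$.

1: **repeat**

2: &emsp; **for** $i=1,\dots,D$: query $x+he_i$ (a *probe*), and let $g_i$ be the observed change in value divided by $h$

3: &emsp; **while** $\langle g,z-x\rangle<\Delta/4$ **do**

4: &emsp;&emsp; $P\leftarrow\{u\in P:\langle g,u-x\rangle\ge\Delta/3\}$

5: &emsp;&emsp; **if** $\mathrm{vol}(P)<(\varepsilon/(12D))^D$ **then** $\Delta\leftarrow\Delta/2$ and $P\leftarrow\mathcal X$

6: &emsp;&emsp; **if** $\Delta\le\varepsilon$ **then** stop, **else** $z\leftarrow z(P)$

7: &emsp; cross in coordinate $i$ with probability $p_i=\big(g_i(z_i-x_i)-3\tau\big)_+/D$, and do nothing with probability $1-\sum_ip_i$

---

The rule also stops if a probe would leave $\mathcal X$, or if the search of Lemma 3 fails within its query bound. Neither happens on the high-probability event analysed below.

## 3 Theoretical Analysis

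We first show that finite differences are reliable outside a small set. We then prove the density inequality and derive the regret bounds from it.

**Assumption 1.** *The function $f$ is concave on $\mathcal X$, and $|f(x)-f(y)|\le L\|x-y\|_1$ for all $x,y\in\mathcal X$.*

This assumption holds throughout. With $L=1$ it gives $r\le D$ and $|g_i|\le1$, so $\sum_ip_i\le1$.

Put $H=Dh$. Call $y$ **regular** if $y\in[H,1-H]^D$, $f$ is differentiable at $y$, and for every $i$:

- (R1) $2f(y)-f(y+He_i)-f(y-He_i)\le\tau h$;
- (R2) the inequalities $f(y-he_i)<f(y)$ and $f(y+he_i)\le f(y)$ do not both hold.

**Lemma 2.** *(a) The irregular points have volume at most $5D^3h/\tau$.*

*(b) If $y$ is regular, and $y'$ and $y'+he_i$ are within $\ell_1$-distance $H$ of $y$, then*
$$|f(y'+he_i)-f(y')-h\,\partial_if(y)|\le\tau h .$$

*(c) The map from the incumbent before the $i$th probe to the incumbent after it is injective on regular points.*

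Proof. (a) A concave function is differentiable almost everywhere, and the boundary strip has volume at most $2DH$. Let $\varphi$ be the restriction of $f$ to a coordinate line, and put $\psi(t)=\varphi(t+H)-\varphi(t)$. The left side of (R1) is $\psi(t-H)-\psi(t)\ge0$. Its integral over $[H,1-H]$ equals $\int_0^H\psi-\int_{1-2H}^{1-H}\psi\le2H^2$. Hence (R1) fails on a set of length at most $2H^2/(\tau h)$.

The function $\varphi(t+h)-\varphi(t)$ is nonincreasing, so (R2) fails on a set of diameter at most $h$. By Fubini's theorem the total volume is at most $2D^2h+2D^3h/\tau+Dh$.

(b) The function $v\mapsto f(y)+\langle\nabla f(y),v\rangle-f(y+v)$ is convex and nonnegative. By (R1) it is at most $\tau h$ at the points $\pm He_i$, and hence on their convex hull. Subtract two of its values.

(c) The map either fixes a point or adds $he_i$ to it. If two points have the same image $y$, then $y-he_i$ moves and $y$ does not. This violates (R2) at $y$. ∎

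All points involved in line 2 are vertices of one cube of side $h$. So (b) gives
$$\|g-\nabla f(y)\|_\infty\le\tau \tag{2}$$
whenever $y$ is the incumbent before or after line 2 and is regular.

**Lemma 3.** *Suppose that $x$ is regular, (2) holds at $x$, and $p_i>0$. Then the crossing in coordinate $i$ has a destination. It can be found with $O(\log(1/h))$ queries, of which only the last improves on $x$.*

Proof. By symmetry let $x_i<z_i$. Then $g_i>3\tau$, so $\partial_if(x)>2\tau$, and Lemma 2(b) gives
$$\varphi(x_i+h)>f(x)+\tau h. \tag{3}$$
By concavity every point of $(x_i,x_i+h]$ is improving. The last candidate lies in this interval, so the destination exists.

The sequence $v_j=f(x)-\varphi(\zeta-jh)$ is convex, and we seek its first negative term. Start at $j=0$. In one pass, query $v_j$ and then $v_{j+1}$, stopping as soon as one is negative. If neither is, put $s=v_j-v_{j+1}$ and continue from $j'=j+\lfloor v_j/s\rfloor+1$.

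In such a pass the point $\zeta-(j+1)h$ is not improving. It therefore lies beyond $x_i+h$, at distance at most 1. Concavity and (3) give $s\ge\tau h^2$, and $v_j\ge s$ because $v_{j+1}\ge0$. Convexity gives $v_k\ge v_j-(k-j)s\ge0$ for $j\le k<j'$, so no negative term is skipped.

We count passes with the product argument for Newton's method of Radzik [1992]. Suppose the next pass also continues, with decrement $s'$. Decrements are nonincreasing, so $v_j-v_{j'}\ge(j'-j)s'\ge v_js'/s$. Thus $v_{j'}/v_j+s'/s\le1$, which implies $v_{j'}s'\le v_js/4$. This product stays in $[\tau^2h^4,1]$, and $h\le\tau$. ∎

The *checkpoints* of a run are the incumbents at the start of each iteration and after each probe. A run is **clean** up to a given time if all its checkpoints so far are regular.

**Lemma 4.** *Line 4 is executed at most $K=\lceil\log_2(D/\varepsilon)\rceil\,\lceil3D\log(12D/\varepsilon)\rceil$ times. While the run is clean, $r(x)\le\Delta$.*

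Proof. Let $c$ be the centroid of $P$ before line 4. Since $\|z-c\|_1\le\varepsilon/24$ and $\Delta>\varepsilon$, we have $\langle g,c-x\rangle<\Delta/3$. So the new $P$ is empty or lies in a halfspace whose boundary passes through $c$. Such a halfspace contains at most a fraction $1-1/e$ of the volume of a convex body with centroid $c$ [Grünbaum, 1960]. Hence $\Delta$ is halved after at most $\lceil3D\log(12D/\varepsilon)\rceil$ executions. This proves the first claim.

Initially $r(x)\le\Delta$. Suppose $\Delta$ is about to be halved on a clean run while $r(x)>\Delta/2$. Every cut since the last reset used an estimate $g'$ at a regular incumbent $x'$ with $r(x')>\Delta/2$. For $u$ in the cube $x^*+\frac{\varepsilon}{12D}(\mathcal X-x^*)\subseteq\mathcal X$, concavity and (2) give
$$\langle g',u-x'\rangle\ge f(u)-f(x')-D\tau>\frac\Delta2-\frac\varepsilon{12}-\frac\varepsilon{100}>\frac\Delta3 .$$
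So $P$ contains this cube, whose volume is $(\varepsilon/(12D))^D$. This contradicts the test in line 5. ∎

For levels $c\le f(x^*)$ and points $x\in\mathcal X$, define the weights
$$W(c)=\Big(\frac{\varepsilon}{\varepsilon+f(x^*)-c}\Big)^{32D+1},\qquad w(x)=W(f(x)).$$
The function $W$ is increasing. With $A_0=(2D/\varepsilon)^{32D+1}$ we have
$$\frac1{A_0}\le w\le1,\qquad\int_{-\infty}^{f(y)}W(c)\,dc=w(y)\,\frac{\varepsilon+r(y)}{32D}. \tag{4}$$
For a fixed target $z$, put $b_i(x)=\partial_if(x)(z_i-x_i)$.

**Lemma 5.** *Let mass with density at most $w\,(b_i)_+$ undergo a crossing in coordinate $i$. The mass that reaches a destination has density at $y$ at most*
$$w(y)\left[\frac{\varepsilon+r(y)}{32D}+|z_i-y_i|\,\frac{\big(f(y)-f(y+\sigma he_i)\big)_+}{h}\right], \tag{5}$$
*where $\sigma=\mathrm{sign}(z_i-y_i)$. The second term is omitted if $|z_i-y_i|<h$.*

Proof. By Fubini's theorem we may work on one coordinate line, with restriction $\varphi$. By symmetry consider arrivals at $s=y_i<z_i$. They come from starting points $t<s$.

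Given $t$, the proposal $\zeta$ has density $1/(z_i-t)$, which cancels the factor $z_i-t$ in $b_i$. So the pair $(t,\zeta)$ has density at most $W(\varphi(t))\varphi'(t)_+$. The function $\varphi$ is strictly increasing on the interval where $\varphi'>0$, so we may substitute $c=\varphi(t)$ there.

An arrival at $s$ after $j$ backward steps has $\zeta=s+jh$.

- If $j=0$, it requires $\varphi(t)<\varphi(s)$. This case contributes at most $\int_{-\infty}^{\varphi(s)}W$, which is the first term by (4).
- If $j\ge1$, it requires $\varphi(s+h)\le\varphi(t)<\varphi(s)$. Each such $j$ contributes at most $W(\varphi(s))(\varphi(s)-\varphi(s+h))_+$.

Since $\zeta<z_i$, at most $(z_i-s)/h$ values $j\ge1$ are possible. ∎

Say that $y$ is **aligned** with $z$ if $\langle\nabla f(y),z-y\rangle\ge\max\{r(y),\varepsilon\}/5$. Put $\gamma=\varepsilon/(12D)$. The *density of $x$ on an event $E$* means the density of the measure $\mathbb P(E,\,x\in\cdot)$.

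**Lemma 6.** *Fix $z$. Let $E$ be an event determined before line 7, on which the target is $z$, the incumbent $x$ is regular, and (2) holds at $x$. Suppose the density of $x$ on $E$ is at most $Aw$. After line 7, the density of the incumbent on $E$ is at most $3Aw$. At regular points aligned with $z$, it is at most $(1-\gamma)Aw$.*

Proof. On $E$, inequality (2) gives
$$(b_i)_+-4\tau\le Dp_i\le(b_i)_+ .$$
By Lemma 3, every crossing that is started has a destination. So the mass that stays at $y$ has density at most
$$Aw(y)\min\Big\{1,\;1-\frac1D\sum_ib_i(y)_++4\tau\Big\}.$$
The mass that arrives along coordinate $i$ has density at most $A/D$ times (5). The bracket in (5) is at most $1/16+1$, which proves the bound $3Aw$.

If $y$ is regular, Lemma 2(b) bounds the second term of the bracket by $(-b_i(y))_++\tau$. We add the contributions and use $b_+-(-b)_+=b$. The density at $y$ is at most
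$$Aw(y)\left[1-\frac{\langle\nabla f(y),z-y\rangle}{D}+5\tau+\frac{\varepsilon+r(y)}{32D}\right].$$
If $y$ is also aligned with $z$, and $M=\max\{r(y),\varepsilon\}$, the bracket is at most
$$1-\frac MD\Big(\frac15-\frac1{20}-\frac1{16}\Big)\le1-\gamma .\qquad∎$$

The target depends on the past of the run, so conditioning on it could concentrate the density. We handle this by counting the possible histories of the target.

**Theorem 7.** *Let $0<\varepsilon<LD$, $0<\delta<1$ and $\Lambda=\log(3LD/(\varepsilon\delta))$. There is a resolution $h$, depending only on $D,\varepsilon/L$ and $\delta$, with the following property. For every $f$ satisfying Assumption 1 and a uniformly random $x_0$, with probability at least $1-\delta$, Dropout-Copy with Algorithm 1 stops at a point with $r\le\varepsilon$ within*
$$O\!\left(\frac{LD^6\Lambda^6}{d\,\varepsilon}\right)\text{ rounds.}$$

Proof. Consider the first $n$ iterations, where $n$ is chosen below. Call an iteration an *update* if it executes line 4. The *record* through iteration $k$ lists the updates so far and the target at the end of each. It determines the current target. By Lemma 4 a record $\mathcal R$ has $|\mathcal R|\le K$ entries, so there are at most $(n|Z|+1)^K$ records.

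Let $E_{k,\mathcal R}$ be the event that the run is clean and reaches line 7 of iteration $k$ with record $\mathcal R$. We claim that the density of the incumbent at that moment, on $E_{k,\mathcal R}$, is at most
$$A_0\,3^{|\mathcal R|}(1-\gamma)^{k-1-|\mathcal R|}\,w. \tag{6}$$

First note that probes applied to regular points preserve every density bound of the form $Aw$. Indeed, a probe acts as a piecewise translation, is injective by Lemma 2(c), and does not decrease $w$. The initial density is $1\le A_0w$, so (6) holds for $k=1$.

For the induction step, let $u$ be the incumbent at the start of iteration $k+1$. If that iteration is an update, Lemma 6 multiplies the bound by at most 3, as (6) allows. If it is not, then $\langle g,z-x\rangle\ge\Delta/4$ after the probes, with the old $z$ and $\Delta$. On a clean run $u$ is regular, and by (2),
$$\langle\nabla f(u),z-u\rangle\ge\Delta/4-D\tau-Dh\ge\Delta/5 .$$
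By Lemma 4, $\Delta\ge\max\{r(u),\varepsilon\}$, so $u$ is aligned with $z$. Lemma 6 then gives the factor $1-\gamma$. This proves (6).

Put $A=A_0\,4^K(n|Z|+1)^K$. Since $3/(1-\gamma)\le4$, the sum of (6) over all records is at most $A(1-\gamma)^{k-1}w$. So the probability that the run is clean and reaches line 7 of iteration $n$ is at most $A(1-\gamma)^{n-1}$. We have $K=O(D\Lambda^2)$ and $\log|Z|=O(D\Lambda)$, so
$$\log A=O(D^2\Lambda^3+D\Lambda^2\log n).$$
Take $n=\lceil CD^3\Lambda^3/\varepsilon\rceil$ with a large absolute constant $C$. Then $A(1-\gamma)^{n-1}\le\delta/3$ and $\log A=O(D^2\Lambda^3)$. Neither $n$ nor $A$ depends on $h$.

By (6), Lemma 6 and the remark on probes, each checkpoint has density at most $3A$ on the event that it is reached and all earlier ones are regular. There are at most $n(D+1)$ checkpoints. By Lemma 2(a), the run fails to be clean with probability at most $15An(D+1)D^3h/\tau$. We choose $h\le\tau/D$ so that this is at most $\delta/3$ and $\log(1/h)=O(D^2\Lambda^3)$.

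Outside these two events the run stops at line 6 within $n$ iterations, and Lemma 4 gives $r\le\Delta\le\varepsilon$. By Lemma 3 it prescribes at most
$$N=n\big(D+O(\log(1/h))\big)=O(D^5\Lambda^6/\varepsilon)$$
queries. Each round offers the required coordinate with conditional probability $d/D$. By the Chernoff bound, $O\big((D/d)(N+\log(3/\delta))\big)$ rounds suffice except with probability $\delta/3$. ∎

**Corollary 8.** *In the setting of Theorem 7, given the horizon $T$, one can choose $\varepsilon$ so that with probability at least $1-\delta$,*
$$R_T=O\big(LD^{7/2}\sqrt{T/d}\,\log^3(3T/\delta)\big).$$

Proof. Take $\varepsilon=D^{7/2}\log^3(3T/\delta)/\sqrt{dT}$. If $\varepsilon\ge D$, every rule has $R_T\le\varepsilon T$. Otherwise $\Lambda\le\log(3T/\delta)$. Each round before stopping costs at most $D$, and each later round at most $\varepsilon$. So $R_T\le O(D^7\Lambda^6/(d\varepsilon))+\varepsilon T=O(\varepsilon T)$. ∎

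Most powers of $D$ in Theorem 7 pay for learning $f$. Without that cost, Lemma 6 gives a sharp bound.

**Theorem 9.** *Let $f$ satisfy Assumption 1, let $0<\varepsilon<LD$ and $0<\delta<1$, and let $x_0$ be uniform on an axis-parallel subcube of $\mathcal X$ of side $\eta$. With probability at least $1-\delta$, some improving $d$-path leads from $x_0$ to a point with $r\le\varepsilon$ in at most*
$$1+O\!\left(\frac{LD(D-d)}{d\,\varepsilon}\,\log\frac{3LD}{\varepsilon\eta\delta}\right)\text{ steps.}$$

Proof. Repeat line 7 alone, with $z=x^*$ and $g=\nabla f(x)$, until $r(x)\le\varepsilon$ or $x$ is irregular. By concavity, every regular point with $r>\varepsilon$ is aligned with $x^*$. The initial density is at most $\eta^{-D}A_0w$. By Lemma 6, the process is still running after $n$ steps with probability at most $\eta^{-D}A_0(1-\gamma)^n$. This is at most $\delta/2$ for some
$$n=O\Big(\frac{D^2}{\varepsilon}\log\frac{3D}{\varepsilon\eta\delta}\Big).$$
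The probability of meeting an irregular point by then is at most $3\eta^{-D}A_0(n+1)\cdot5D^3h/\tau$, which is at most $\delta/2$ for small $h$. We obtain an improving 1-path with at most $n$ steps. Keeping every $d$th point and the last one proves the theorem for $d\le D/2$.

Now let $m=D-d<D/2$. For $v\in[0,1]^{2m}$ put $\tilde f(v)=\max_uf(v,u)$, where $u$ ranges over the other $D-2m$ coordinates. This function satisfies Assumption 1 in dimension $2m$. If $\varepsilon<2m$, the case just proved gives an improving $m$-path for $\tilde f$ with $O\big((m/\varepsilon)\log(3D/(\varepsilon\eta\delta))\big)$ steps. If $\varepsilon\ge2m$, no step is needed.

Lift this path by choosing a maximizing $u$ at each point. Each step then changes at most $m+(D-2m)=d$ coordinates. At most one more step is needed to optimize $u$ at the start. ∎

### Discussion

Take $d=\eta=1$ in Theorem 9 and let $\delta$ and $\varepsilon$ tend to zero. It follows that from almost every point, improving single-coordinate moves come arbitrarily close to the maximum value. So the true traps of a Lipschitz concave function have measure zero. Exact block maximization can fail because it sends the incumbent into a set of lower dimension, whereas crossings keep its distribution spread out.

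Corollary 8 has the square-root growth of the first term of (1) and no linear term. Its setting differs from that of (1): we assume concavity and exact values, use no prior, and replace the upper confidence bound by another acquisition rule. Algorithm 1 is meant to show what the copy rule permits. It uses a very small $h$, and we do not count the cost of computing volumes and centroids.

## 4 Hard Instances

We give two families of objectives that satisfy Assumption 1. Throughout, $m=D-d$.

### 4.1 A Valley of Unknown Direction

Without the copy rule, $\mathrm{poly}(D)\log(1/\varepsilon)$ exact evaluations suffice for concave maximization [Protasov, 1996]. Our first instance reveals the location of its maximum only to queries inside a narrow valley. The first such query becomes the incumbent, which can then never leave the valley.

**Theorem 10.** *Let $0<\varepsilon\le L(D-d)/512$ and $T\le LD(D-d)/(10^4d\varepsilon)$. There are two functions $f_0,f_1$ satisfying Assumption 1 with the following properties.*

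*(a) For every acquisition rule, Dropout-Copy has $r(x_T^+)>\varepsilon$ with probability at least $2/5$ on one of them. This holds even if the rule chooses $x_0$ and the blocks. If $D-d\ge2$, it also holds when the rule may, in any round, replace the copied fill-in by a fresh uniform one.*

*(b) For $f_1$, no improving $d$-path with at most $T$ steps leads from $[0,\varepsilon/(LD)]^D$ to a point with $r\le\varepsilon$.*

Proof. Let $\bar x$ be the mean of the coordinates of $x$, and put $\rho(x)=\sum_i|x_i-\bar x|$. For $s\in\{0,1\}$ define
$$f_s(x)=-\max\{\rho(x)/2,\;4\varepsilon|\bar x-s|\}.$$
Both terms in the maximum are convex and 1-Lipschitz in $\ell_1$. The maximum of $f_s$ is 0, and $r(x)\le\varepsilon$ requires $|\bar x-s|\le1/4$.

Put $B=8\varepsilon\le m/64$, and call $V=\{\rho\le B\}$ the valley. In $V$ both functions are at least $-4\varepsilon$. Outside $V$ they coincide and are below $-4\varepsilon$.

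*Motion in the valley is slow.* Take a sequence in $V$ with at most $T$ steps, each changing at most $d$ coordinates. Put $k=\max\{1,\lfloor D/(2d)\rfloor\}\ge D/(4d)$. Two points $y,y'$ at most $k$ steps apart agree in at least $D-kd\ge m/2$ coordinates. In each of these, $|\bar y-\bar y'|\le|y_i-\bar y|+|y_i'-\bar y'|$. Summing gives $|\bar y-\bar y'|\le4B/m$. Over the whole sequence the mean therefore moves by at most
$$\Big(\frac{4dT}{D}+1\Big)\frac{4B}{m}\le\frac{128}{10^4}+\frac1{16}<\frac14 . \tag{7}$$

(b) The starting cube lies in $V$ and has $\bar x\le1/2$. An improving path stays in $V$, so by (7) it does not reach $\bar x\ge3/4$.

(a) Run the rule on $f_0$ and $f_1$ with the same randomness. The queries agree up to and including the first query $x_t\in V$. If there is none by time $T$, both runs fail. Otherwise $x_t$ becomes the incumbent, and all later incumbents lie in $V$. For at least one $s$ we have $|\bar x_t-s|\ge1/2$. If all fill-ins are copied, (7) shows that this run fails. Hence one of the functions has failure probability at least $1/2$.

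Random fill-ins affect this argument only if one of them produces a query in $V$. In that case the $m$ random coordinates have total distance at most $B$ from one of them, namely a median. For $m\ge2$, the volume of the $\ell_1$ ball bounds the probability of this in one round by
$$m\,\frac{(2B)^{m-1}}{(m-1)!}\le m\Big(\frac{4eB}{m}\Big)^{m-1}\le11B\cdot5^{2-m}.$$
Since $D/d\le m+1$, we have $T\le8m(m+1)/(10^4B)$. The probability over $T$ rounds is at most $0.0088\,m(m+1)5^{2-m}<1/10$ in each run. So the two failure probabilities sum to at least $4/5$. ∎

Part (a) shows that the dependence on $\varepsilon$ in Theorem 7 is optimal up to logarithms. Part (b) matches Theorem 9 at $\eta=\varepsilon/(LD)$, for every $d$, up to the logarithm.

### 4.2 A Ridge That Keeps the Gap

The second family shows that Theorem 7 fails for a fixed start, and also for exact block maximization.

**Proposition 11.** *(a) For some $f$ satisfying Assumption 1 and the start $x_0=0$, Dropout-Copy has $R_T\ge TL(D-d)$ for every acquisition rule and every $T$.*

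*(b) Let $D-d\ge3$. For some $f$ satisfying Assumption 1, Dropout-Copy with a uniform start and exact maximization over each block has $R_T\ge TL(D-d)/120$ for all $T$, with probability at least $1/2$.*

Proof. For $a>0$ let $f=-F_a$, where
$$F_a(x)=\min_{c\in[0,1]}\Big[\sum_i|x_i-c|+a(1-c)\Big].$$
The function $F_a$ is convex and 1-Lipschitz in $\ell_1$. Its minimum is 0, so $r=F_a$.

(a) Take $a=m$. A point with $m$ zero coordinates has $F_a\ge m=F_a(0)$. So the incumbent never changes, and every query has regret at least $m$.

(b) Take $a=m/4$ and $\theta=29/30$. Let $N_t$ be the number of coordinates of $x_t^+$ above $\theta$. After each round the incumbent is a maximizer over the block $I$. Its coordinates in $I$ therefore all equal some $c$ that minimizes $\sum_{i\notin I}|x_i-c|+a(1-c)$.

Let $Y$ count the coordinates outside $I$ that are above $\theta$. If $c>\theta$, the left derivative at $c$ is nonpositive, which forces $Y\ge(m-a)/2=3m/8>1$. Then $Y(Y-1)\ge9m^2/128$. Given $x_t^+$, the next block is uniform, so $\mathbb E[Y(Y-1)\mid x_t^+]\le m^2(N_t/D)^2$. By Markov's inequality, $c>\theta$ has conditional probability at most $15(N_t/D)^2$. Consequently
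$$\mathbb E[N_{t+1}\mid\text{past}]\le N_t\Big(1-\frac dD\Big)+15d\Big(\frac{N_t}D\Big)^2\le N_t\qquad\text{if }N_t\le\frac D{15}.$$
So $N_t$, stopped when it first exceeds $D/15$, is a nonnegative supermartingale with $\mathbb EN_0=D/30$. With probability at least $1/2$ it never exceeds $D/15$. On that event, for every $t$,
$$r(x_t)\ge F_a(x_t^+)\ge\min_c\Big[\frac{14D}{15}(c-\theta)_++a(1-c)\Big]=a(1-\theta)=\frac m{120}.\qquad∎$$

## 5 Conclusion and Future Work

For concave Lipschitz objectives with exact evaluations, copying from the best point does not force a regret gap. From a random start, a suitable acquisition rule attains simple regret $1/T$ up to logarithms in fixed dimension, and no rule improves this order. For a known objective, chosen blocks and a perturbed start, the gap $L(D-d)$ shrinks by the factor $D/(dT)$, up to one logarithm.

The dependence on $D$ for an unknown objective is not settled, since Theorems 7 and 10 differ by a polynomial factor. We also do not know whether the $\sqrt T$ cumulative regret of Corollary 8 is optimal, or what is possible with noisy evaluations.
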